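# Integer Powers of the Heat Kernel: Application to the Positivity of Sinkhorn Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat kernel cost $-\varepsilon\log\mathcal H_{\varepsilon/4}$ can be paired with any entropic weight $\eta$. We ask for which $\eta$ the resulting Sinkhorn divergence is nonnegative. In Euclidean space, every $\eta$ works. We prove that on the sphere, and on every compact symmetric space, exactly the values $\eta=\varepsilon,\varepsilon/2,\varepsilon/3,\dots$ work, for both balanced and unbalanced transport. The reason is that no non-integer pointwise power of the heat kernel is positive definite. The same holds for small $\varepsilon$ on every closed manifold whose metric is analytic on some open set. It also holds for $\varepsilon$ outside a discrete set on every closed manifold with a continuous symmetry. On $\mathbb S^2$, for fixed non-integer $\varepsilon/\eta$, we show that the infimum of the balanced divergence is $-\exp(-(\pi^2+o(1))/\eta)$.

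## 1 Introduction

**Heat kernel OT.** Convolutional optimal transport (OT) runs the Sinkhorn algorithm with the heat kernel $\mathcal H_t$ of a manifold [1, 2]. Houédry, Legheraba, Buecher and Courty [3] study the associated cost $\widehat C_\varepsilon=-\varepsilon\log\mathcal H_{\varepsilon/4}$. They prove convergence to quadratic OT, and they use [4, 5] to obtain a positive and convex Sinkhorn divergence on compact symmetric spaces.

Two entropic weights occur in [3]. The divergence is defined with $\eta=\varepsilon/4$, while the algorithm and the positivity proof use $\eta=\varepsilon$. The corresponding Gibbs kernels are $\mathcal H_{\varepsilon/4}^4$ and $\mathcal H_{\varepsilon/4}$, and both are positive definite. One would therefore expect that $\eta$ can be tuned freely, at least between these two values. We show that it cannot.

**Powers of kernels.** The Gibbs kernel for a general weight is the pointwise power $\mathcal H_{\varepsilon/4}^{\varepsilon/\eta}$. Every non-integer power destroys the positivity of *some* matrix [6], but a particular kernel may have many positive definite powers. The Gaussian has all of them. For the Bergman kernel of a bounded symmetric domain, the admissible exponents form the Wallach set, which contains a half-line [7].

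The closest results on manifolds concern the geodesic Gaussian $e^{-\lambda d^2}$. On a closed manifold it is indefinite for some $\lambda$ [8]. It is indefinite for every $\lambda$ on the circle [9], on closed manifolds that are not simply connected [10], and on compact symmetric spaces [11]. The last three results rest on the kink of $d^2$ at the antipode of a circle. Powers of the heat kernel are smooth, and infinitely many of them are positive definite, so a different obstruction is needed. We know of no earlier determination of the admissible exponents on any closed manifold.

**Contributions.**

- We prove that only integer powers of the heat kernel are positive definite, on three classes of closed manifolds (Theorem 3.1).
- We deduce that the Sinkhorn divergence is nonnegative exactly when $\varepsilon/\eta$ is an integer. Otherwise it is negative arbitrarily close to every fully supported target (Proposition 3.2 and Corollary 3.3).
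- On $\mathbb S^2$ we find the exponential rate of the most negative value, and explicit measures that attain this rate (Theorem 4.1).

## 2 Background

Throughout, $\mathcal M$ is a closed, connected, smooth Riemannian manifold of dimension $N\ge1$ with distance $d$, and $\mathbb N=\{1,2,\dots\}$. The heat kernel is that of $\partial_t=\Delta$. Given $\varepsilon,\eta>0$, we write
$$t=\varepsilon/4,\qquad \alpha=\varepsilon/\eta,\qquad k=e^{-\widehat C_\varepsilon/\eta}=\mathcal H_t^\alpha .$$

**Definition 2.1 (Sinkhorn divergence [5]).** For $\tau\in(0,\infty]$ and finite positive measures $P,Q$, let
$$\mathrm{UOT}(P,Q)=\inf_{\pi\ge0}\int\widehat C_\varepsilon\,d\pi+\eta\,\mathrm{KL}(\pi\mid P\otimes Q)+\tau\,\mathrm{KL}(\pi^1\mid P)+\tau\,\mathrm{KL}(\pi^2\mid Q),$$
$$S^\tau_{\varepsilon,\eta}(P,Q)=\mathrm{UOT}(P,Q)-\tfrac12\mathrm{UOT}(P,P)-\tfrac12\mathrm{UOT}(Q,Q)+\tfrac\eta2\big(P(\mathcal M)-Q(\mathcal M)\big)^2 .$$
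When $\tau=\infty$, the inputs are probability measures and the marginals $\pi^1,\pi^2$ must equal $P,Q$.

**Definition 2.2 (Wallach set).** A kernel is *positive definite* if all its Gram matrices are positive semidefinite. We set
$$\mathcal W_t=\{\alpha>0:\ \mathcal H_t^\alpha\text{ is positive definite}\}.$$

The map $\Phi(x)=\mathcal H_{t/2}(x,\cdot)\in L^2(\mathcal M)$ is injective and satisfies $\langle\Phi(x),\Phi(y)\rangle=\mathcal H_t(x,y)$. By the Schur product theorem, $\mathbb N\subset\mathcal W_t$.

**Heat kernel estimates.** We use four classical facts. For the first three, see [12, Ch. 5] and [13].

- **(H1)** $-4t\log\mathcal H_t\to d^2$ uniformly as $t\to0$ (Varadhan's formula).
- **(H2)** For $t\le1$ and $j\ge1$, $|\nabla_y^j\log\mathcal H_t(x,y)|\le C_jt^{-j}$. By the heat equation, $|\partial_t\log\mathcal H_t|\le Ct^{-2}$.
- **(H3)** $\mathcal H_t=(4\pi t)^{-N/2}e^{-d^2/4t}(a+O(t))$ with $a$ smooth and positive, uniformly on compact sets of pairs that avoid the cut locus.
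- **(H4)** Let $L=\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$ have real coefficients on the unit ball $B\subset\mathbb R^N$, with $(a_{ij})\ge A^{-1}$. Suppose they extend holomorphically to the complex unit ball with bound $A$. If $w$ is a bounded smooth solution of $\partial_sw=Lw$ on $B\times[-1,0]$, then $w(\cdot,0)$ extends holomorphically to $\{|z|<\delta\}$ with bound $C\sup|w|$. Here $\delta,C>0$ depend only on $A$ and $N$ [14, 15].

## 3 Quantization of the Entropic Weight

### 3.1 Theoretical framework

**Powers of the heat kernel.** Our main result says that the Schur product theorem accounts for all positive definite powers.

**Theorem 3.1.** *The equality $\mathcal W_t=\mathbb N$ holds in each of the following cases.*

*(a) $\mathcal M$ is a compact symmetric space and $t>0$ is arbitrary.*

*(b) The metric is real-analytic on some nonempty open set, and $t<t_0$ for a constant $t_0(\mathcal M)>0$.*

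*(c) $\mathcal M$ has a nonzero Killing field, and $t$ lies outside a set with no accumulation point in $(0,\infty)$.*

*At each exceptional time in (c), one still has $\mathcal W_t\subset\frac1m\mathbb N$ for some $m\in\mathbb N$.*

Appendix A.1 contains the proof. Case (a) includes spheres, flat tori and Grassmannians. The metrics in (b) are $C^\infty$-dense, and $t_0$ does not depend on the exponent. Case (c) includes all compact homogeneous spaces and all smooth closed surfaces of revolution.

**Consequences for the divergence.** Positivity of the Gibbs kernel is the usual sufficient condition for a Sinkhorn divergence to be nonnegative. It is also necessary.

**Proposition 3.2.** *Let $\mathcal M$, $\varepsilon$, $\eta$ and $\tau\in(0,\infty]$ be arbitrary.*

*(i) If $\alpha\in\mathbb N$, then $S^\tau_{\varepsilon,\eta}$ is nonnegative, vanishes only for $P=Q$, is convex in each argument and metrizes weak convergence.*

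*(ii) If $\alpha\notin\mathcal W_t$, then for every probability measure $Q$ of full support there are $h\in C^\infty(\mathcal M)$ and $c>0$ such that*
$$S^\tau_{\varepsilon,\eta}\big((1+sh)Q,\,Q\big)=-cs^2+o(s^2)\qquad(s\to0).$$
*When $\tau=\infty$, this $h$ satisfies $\int h\,dQ=0$.*

Part (i) is an application of [4, 5]. Part (ii) adapts the Hessian computation of Lavenant et al. [16] to indefinite kernels and unbalanced transport. Both are proved in Appendix A.2. With Theorem 3.1, they answer our question.

**Corollary 3.3.** *Let $(\mathcal M,\varepsilon/4)$ be as in (a), (b) or (c), and let $\tau\in(0,\infty]$. The following are equivalent:*

1. *$S^\tau_{\varepsilon,\eta}$ is nonnegative;*
2. *$S^\tau_{\varepsilon,\eta}$ is convex in each argument;*
3. *$\eta=\varepsilon/n$ for some $n\in\mathbb N$.*

On $\mathbb S^2$, for example, the weights $\varepsilon/4$ and $\varepsilon/3$ give a nonnegative divergence for every $\varepsilon$, whereas $0.3\,\varepsilon$ never does.

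### 3.2 Method

If $\mathcal H_t^\alpha$ is positive definite, it continues holomorphically as far as $\Phi$ does. A simple complex zero of the heat kernel then forces $\alpha$ to be an integer. The continuation principle is Calabi's [17]; see [18] for the relation of his theory to the classical Wallach set.

The work lies in finding zeros and controlling their multiplicities. In case (a) we move to imaginary infinity, where the heat kernel becomes a theta function. In case (b) we rescale at a minimum of $\mathcal H_t(\cdot,y)$, and obtain a solution of the Helmholtz equation. In case (c) we complexify a circle action and study the zero nearest to the real axis.

## 4 Size of the Defect on the Sphere

The negative values found above are small when the regularization is small. On the unit sphere, their exponential rate is the squared diameter.

**Theorem 4.1.** *Let $\mathcal M=\mathbb S^2$, fix $\alpha\in(0,\infty)\setminus\mathbb N$, and let $\varepsilon=\alpha\eta\to0$. Then*
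$$\inf_{P,Q}S^\infty_{\varepsilon,\eta}(P,Q)=-\exp\Big(-\frac{\pi^2+o(1)}{\eta}\Big).$$
*This rate is attained by the uniform measures on the even and on the odd vertices of a regular $2n$-gon on the equator, for a suitable $n$ of order $1/\varepsilon$.*

Appendix A.3 contains the proof. In particular, no expansion in powers of $\varepsilon$ can detect the loss of positivity.

## 5 Discussion and Future Work

For a fixed heat cost on the sphere, the admissible weights form the harmonic sequence $\varepsilon/n$. Continuous tuning therefore preserves positivity and convexity only if the heat time and the weight move in proportion. By Theorem 4.1, a fixed non-integer ratio causes only exponentially small negative values in the balanced case.

Curvature alone does not cause the phenomenon. On hyperbolic $3$-space, the spherical transform of $\mathcal H_t^\alpha$ is a positive multiple of the Euclidean Fourier transform of $(r/\sinh r)^{\alpha-1}e^{-\alpha r^2/4t}$. It is nonnegative for all $\alpha\ge1$, because $r/\sinh r=\prod_{j\geq 1}(1+r^2/\pi^2j^2)^{-1}$.

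We have not proved that $\mathcal W_t=\mathbb N$ for every smooth closed manifold and every time, and we know of no counterexample.

## A Proofs

### A.1 Proof of Theorem 3.1

We start with the continuation principle, in the form that we need.

**Lemma A.1 (after Calabi).** *Let $\Omega\subset\mathbb C^r$ be a convex open set that meets $\mathbb R^r$. Let $\gamma:\Omega\cap\mathbb R^r\to\mathcal M$ be such that $\Phi\circ\gamma$ extends to a holomorphic map $\phi:\Omega\to L^2(\mathcal M;\mathbb C)$. For $o\in\mathcal M$, let $u=\langle\phi,\Phi(o)\rangle$ be the resulting extension of $\mathcal H_t(\gamma(\cdot),o)$.*

*If $\alpha\in\mathcal W_t$, there is a holomorphic function $F$ on $\Omega$ with $|F|=|u|^\alpha$. In particular, if $u$ has a zero of finite order $m$ along a complex line, then $\alpha m\in\mathbb N$.*

*Proof.* We have $\langle\phi,1\rangle=1$ at real points, hence everywhere, so $\phi$ never vanishes. The kernel $\kappa(z,w)=\langle\phi(z),\phi(w)\rangle$ is holomorphic in $(z,\bar w)$. Its principal power $\kappa^\alpha$ is defined on $\{\operatorname{Re}\kappa>0\}$, which is a neighborhood of the diagonal.

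Write $\mathcal H_t^\alpha(x,y)=\langle\Psi(x),\Psi(y)\rangle$ with $\Psi$ valued in a complex Hilbert space. The map $\psi=\Psi\circ\gamma$ has the smooth kernel $\kappa^\alpha$. It is therefore smooth, and $\|\partial^\beta\psi(x)\|^2=\partial_z^\beta\partial_{\bar w}^\beta\kappa^\alpha(x,x)$. By Cauchy's estimates, $\psi$ is real-analytic. Near a real point it thus extends to a holomorphic germ satisfying
$$\langle\psi(z),\psi(w)\rangle=\kappa(z,w)^\alpha. \tag{1}$$

Consider any holomorphic germ $\sum\psi_\beta(z-a)^\beta$ at a point $a\in\Omega$ that satisfies (1). Let $D\subset\Omega$ be a closed polydisc of radius $\delta$ about $a$, with $\operatorname{Re}\kappa>0$ on $D\times D$. The number $\|\psi_\beta\|^2$ is a Taylor coefficient of $\kappa^\alpha$, so it is $O(\delta^{-2|\beta|})$. The series therefore converges inside $D$, where (1) persists.

The radius $\delta$ can be bounded below on compact subsets of $\Omega$. Hence $\psi$ continues along every path, and by monodromy it extends to $\Omega$.

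Put $F=\langle\psi,\Psi(o)\rangle$. Near a real point $F=u^\alpha$, so $u\,dF=\alpha F\,du$ on all of $\Omega$. Thus $|F|/|u|^\alpha$ is locally constant on the connected set $\{u\ne0\}$, and it equals $1$ there. ∎

**Lemma A.2 (Simple zeros).** *Let $f$ be an entire function on $\mathbb C^N$ with $\sum_j\partial_j^2f=cf$ for a constant $c$. If $f$ has a zero but no real zero, then it has a zero at which $\nabla f\ne0$.*

*Proof.* Minimize the proper function $R(z)=|\operatorname{Im}z|+\frac12\sqrt{1+|\operatorname{Re}z|^2}$ over the zeros of $f$. A minimizer $p$ is not real, so $R$ is differentiable there. We have $dR_p(z)=\operatorname{Re}(\nu\cdot z)$, where $\nu=a-ib$ with $a,b$ real, $|a|<\frac12$ and $|b|=1$. In particular, the bilinear square $\nu\cdot\nu$ is nonzero.

Let $\Pi$ be the first nonzero homogeneous term of $f$ at $p$, of degree $m\ge1$. On each compact subset of the half-space $\{\operatorname{Re}(\nu\cdot z)<0\}$, the function $\sigma^{-m}f(p+\sigma z)$ has no zeros for small $\sigma>0$. By Hurwitz's theorem, $\Pi$ has no zeros in this half-space. By homogeneity, $\Pi$ vanishes only where $\nu\cdot z=0$, so it is a multiple of $(\nu\cdot z)^m$.

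The terms of degree $m-2$ in the equation give $\sum_j\partial_j^2\Pi=0$. Hence $m(m-1)\,\nu\cdot\nu=0$, and $m=1$. ∎

We also record two elementary observations.

*Killing fields.* Let $X_1,\dots,X_r$ be Killing fields, and let $(e_j,\lambda_j)$ be a real orthonormal eigenbasis of $-\Delta$. For $z\in\mathbb C^r$, the operator $z\cdot X$ preserves each eigenspace and has norm at most $C|z|\sqrt{\lambda_j}$ there. By elliptic estimates and Weyl's law, the series
$$u(t,x,z)=\sum_je^{-t\lambda_j}\,(e^{z\cdot X}e_j)(x)\,e_j(o) \tag{2}$$
converges with all derivatives. It is holomorphic in $z$, holomorphic in $t$ for $\operatorname{Re}t>0$, and solves the heat equation in $(t,x)$. For fixed $t$ it is $O(e^{C|z|^2})$. The same bounds extend $z\mapsto\Phi(e^{z\cdot X}x)$ to an entire map. So Lemma A.1 applies to $u(t,x,\cdot)$ with $\Omega=\mathbb C^r$.

*Parabolic rescaling.* Let $U(s,x)$ be a smooth solution of $\partial_sU=LU$, where $L$ has order two and smooth coefficients independent of $s$. Suppose the Taylor series of $U(0,\cdot)$ at $0$ starts with a homogeneous polynomial $\Pi$ of degree $m$. Taylor's formula and $\partial_s^jU=L^jU$ give, locally uniformly,
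$$\sigma^{-m}U(\sigma^2s,\sigma x)\longrightarrow e^{sL_0}\Pi(x)\qquad(\sigma\to0), \tag{3}$$
where $L_0$ is the second-order part of $L$ frozen at $0$. Variables in which $U$ is holomorphic may be taken complex. Note that $e^{s\partial_\zeta^2}\zeta^m$ is a rescaled Hermite polynomial. Its roots are simple for $s\neq0$, real for $s<0$, and purely imaginary for $s>0$.

#### Case (a): symmetric spaces

Let $\mathfrak a\subset T_o\mathcal M$ be tangent to a maximal flat. Choose positive restricted roots $\beta$, with multiplicities $m_\beta$, and put $\rho=\frac12\sum m_\beta\beta$. We use the following standard facts ([19, Ch. IV §6, Ch. V §4] and [20, Ch. II]).

The spherical representations are indexed by the dominant elements $\Lambda^+$ of a full lattice $\Lambda\subset\mathfrak a$. Their dimensions $d_\lambda$ grow polynomially, and
$$h(Z):=\operatorname{vol}(\mathcal M)\,\mathcal H_t(\exp_oZ,o)=\sum_{\lambda\in\Lambda^+}d_\lambda\,e^{-t\lambda\cdot(\lambda+2\rho)}\sum_\mu c_{\lambda\mu}e^{i\mu\cdot Z}.$$
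Here $c_{\lambda\mu}\ge0$, $\sum_\mu c_{\lambda\mu}=1$, $|\mu|\le|\lambda|$, and $\lambda-\mu$ is a sum of positive restricted roots. The coefficient $c_{\lambda\lambda}$ is a value of Harish-Chandra's $\mathbf c$-function. The Weyl and Gindikin–Karpelevich formulas give, for some $c>0$,
$$b_\lambda:=d_\lambda c_{\lambda\lambda}\sim c\prod_{\beta>0}(\lambda\cdot\beta)^{m_\beta/2}\qquad\text{as }\min_{\beta>0}\lambda\cdot\beta\to\infty. \tag{4}$$
For a torus there are no roots, and $b_\lambda=1$.

*Step 1: A theta function at infinity.* Fix a strictly dominant $\lambda_0\in\Lambda$. Put $Y_n=2t(n\lambda_0+\rho)$ and
$$h_n(Z)=b_{n\lambda_0}^{-1}\,e^{-t|n\lambda_0|^2-in\lambda_0\cdot Z}\,h(Z-iY_n).$$
Writing $\lambda=n\lambda_0+\nu$ and completing the square,
$$h_n(Z)=\sum_{\lambda\in\Lambda^+}\frac{d_\lambda}{b_{n\lambda_0}}\,e^{-t|\nu|^2+i\nu\cdot Z}\sum_\mu c_{\lambda\mu}e^{-(\lambda-\mu)\cdot(Y_n+iZ)}.$$

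Let $Z$ range over a compact subset of $\mathfrak a_{\mathbb C}$. For large $n$, we have $\operatorname{Re}\beta\cdot(Y_n+iZ)\ge c'n$ for every positive root, with $c'>0$. The inner sum is then $c_{\lambda\lambda}+O(e^{-c'n})$ uniformly in $\lambda$, and has modulus at most $1$.

The terms with $|\nu|>\sqrt n$ contribute $o(1)$, because $d_\lambda$ grows polynomially. If $|\nu|\le\sqrt n$ and $n$ is large, then $n\lambda_0+\nu$ is dominant, and $b_\lambda/b_{n\lambda_0}\to1$ uniformly by (4). Hence, locally uniformly,
$$h_n(Z)\longrightarrow\Theta(Z)=\sum_{\nu\in\Lambda}e^{-t|\nu|^2+i\nu\cdot Z}.$$

*Step 2: Integrality.* Let $\alpha\in\mathcal W_t$. The flat is an orbit of Killing fields, so Lemma A.1 applies to $h$ on $\mathfrak a_{\mathbb C}$. Translating $F$ and multiplying it by exponentials gives entire functions $F_n$ with $|F_n|=|h_n|^\alpha$. By Montel's theorem, there is an entire function $G\not\equiv0$ with $|G|=|\Theta|^\alpha$.

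We finish with the classical commutation argument for theta functions. Choose $\nu\in\Lambda$ and $\gamma\in2\pi\Lambda^*$ with $\nu\cdot\gamma=2\pi$. Then
$$\Theta(Z+\gamma)=\Theta(Z),\qquad\Theta(Z-2it\nu)=e^{t|\nu|^2+i\nu\cdot Z}\,\Theta(Z).$$
Entire functions of equal modulus are proportional. So there are nonzero constants $c_1,c_2$ with
$$G(Z+\gamma)=c_1G(Z),\qquad G(Z-2it\nu)=c_2e^{i\alpha\nu\cdot Z}G(Z).$$
Computing $G(Z+\gamma-2it\nu)$ in both orders gives $e^{2\pi i\alpha}=1$. Thus $\alpha\in\mathbb N$.

#### Case (b): small time

It suffices to show that every sequence $t_n\to0$ has a subsequence along which $\mathcal W_{t_n}=\mathbb N$. We pass to subsequences freely.

Take a chart in which the metric is analytic, centered at a point $y$, with $g_{ij}(0)=\delta_{ij}$. Let $x_n$ minimize $\mathcal H_{t_n}(\cdot,y)$, and assume $x_n\to x$. By (H1), $D:=d(x,y)=\max d(\cdot,y)>0$. In the chart, set
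$$f_n(v)=\mathcal H_{t_n}(x_n,t_nv)\big/\mathcal H_{t_n}(x_n,y).$$

*Step 1: Holomorphic compactness.* For small $t$, apply (H4) to $(v,s)\mapsto\mathcal H_{t/2+ts/4}(\sqrt t\,v/2,p)$, uniformly in $p\in\mathcal M$. It shows that $\Phi$ extends holomorphically to $\{|z|<\delta\sqrt t/2\}$. So $f_n$ is holomorphic, and Lemma A.1 applies to it, on the balls $\{|v|<\delta/(2\sqrt{t_n})\}$. These balls exhaust $\mathbb C^N$.

Fix $R>0$. By (H2), the function
$$(v,s)\longmapsto\mathcal H_{t_n+R^2t_n^2s}(x_n,Rt_nv)\big/\mathcal H_{t_n}(x_n,y)$$
is at most $e^{C(R+R^2)}$ on $B\times[-1,0]$ for large $n$. For large $n$, its equation also satisfies the hypotheses of (H4) with $A$ independent of $R$. Hence the $f_n$ are eventually uniformly bounded on $\{|v|<\delta R\}$. Since $R$ is arbitrary, we may assume that $f_n$ converges locally uniformly to an entire function $f$.

*Step 2: The limit.* We use the midpoint measures of Molchanov and Neel [21, 22]:
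$$\mu_n(dp)=\frac{\mathcal H_{t_n/2}(x_n,p)\,\mathcal H_{t_n/2}(p,y)}{\mathcal H_{t_n}(x_n,y)}\,dp .$$
These are probability measures, and we may assume $\mu_n\rightharpoonup\mu$. By (H1), $\mu$ is supported where $2d(x,p)^2+2d(p,y)^2=D^2$. This is the compact set $\Gamma$ of midpoints of minimizing geodesics from $x$ to $y$. It avoids the cut loci of $x$ and $y$.

For real $v$, the semigroup property gives
$$f_n(v)=\int\frac{\mathcal H_{t_n/2}(p,t_nv)}{\mathcal H_{t_n/2}(p,y)}\,\mu_n(dp).$$
The integrand is at most $e^{C|v|}$ by (H2). By (H3), it converges uniformly near $\Gamma$ to $\exp\langle\exp_y^{-1}p,v\rangle$. Therefore
$$f(v)=\int e^{\langle\exp_y^{-1}p,\,v\rangle}\,\mu(dp). \tag{5}$$
Since $|\exp_y^{-1}p|=D/2$ on $\Gamma$, we have $\sum_j\partial_j^2f=(D^2/4)f$. Moreover, $f>0$ on $\mathbb R^N$.

*Step 3: A simple zero.* Repeat Step 2 at the other endpoint, in a smooth chart around $x$. Since $x_n$ is a minimizer,
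$$1\le\frac{\mathcal H_{t_n}(x_n+t_nv,y)}{\mathcal H_{t_n}(x_n,y)}\longrightarrow\int e^{\langle\exp_x^{-1}p,\,v\rangle}\,\mu(dp)\qquad\text{for all real }v .$$
If $\mu=\delta_p$, the choice $v=-\exp_x^{-1}p$ violates this inequality. So $\mu$ is not a Dirac mass.

By (5), $f$ has exponential type. If it had no zeros, $\log f$ would be affine. The covariance of $\exp_y^{-1}p$ under $\mu$ would then vanish, and $\mu$ would be a Dirac mass. Thus $f$ has a zero.

By Lemma A.2, $f$ has a simple zero along some complex line. By Hurwitz's theorem, so does $f_n$ for large $n$. Lemma A.1 gives $\mathcal W_{t_n}=\mathbb N$.

#### Case (c): a continuous symmetry

The isometry group is compact and has positive dimension, so it contains a circle. Let $X\neq0$ be a Killing field with $2\pi$-periodic flow. Choose $o$ with $X(o)\ne0$, and define $u(t,x,z)$ by (2). Fix any $t_*>0$.

*Step 1: Zeros exist.* The function $u(t_*,o,\cdot)$ is positive and periodic on $\mathbb R$. It is not constant, because $\Phi(e^{zX}o)$ and $\Phi(o)$ are distinct vectors of equal norm for small real $z\ne0$. If it had no zeros, its growth would make its logarithm a real polynomial of degree at most two. This polynomial would be periodic, hence constant. So there is a zero, and Lemma A.1 gives the last assertion of the theorem.

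*Step 2: The zero nearest to the real axis.* The zero set of $u(t_*,\cdot,\cdot)$ in $\mathcal M\times\mathbb C$ is closed, periodic in $z$ and symmetric under conjugation. It avoids real $z$. Choose a zero $(x_1,z_1)$ with the least positive value of $\operatorname{Im}z_1$.

We have $X(x_1)\neq0$, since otherwise $u(t_*,x_1,\cdot)$ would be constant. Take coordinates $(\zeta,x')\in\mathbb R\times\mathbb R^{N-1}$ centered at $x_1$ with $X=\partial_\zeta$, and set
$$U(s,\zeta,x')=u\big(t_*+s,(0,x'),z_1+\zeta\big).$$
For real $\zeta$, this equals $u(t_*+s,(\zeta,x'),z_1)$. The coefficients of $\Delta$ do not depend on $\zeta$, so $\partial_sU=\Delta U$ also holds for complex $\zeta$. By the choice of $z_1$, $U(0,\zeta,x')\ne0$ for small $\zeta$ with $\operatorname{Im}\zeta<0$.

Let $m$ be the order of $U(0,\cdot,0)$ at $0$. We claim that $U(0,\cdot,\cdot)$ vanishes to total order $m$. The argument is the one used for microhyperbolic functions [23, §8.7].

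Near the origin, $U(0,\cdot,\cdot)$ is a nonvanishing factor times $\zeta^m+\sum_{j=1}^m a_j(x')\zeta^{m-j}$. The $a_j$ are smooth, by the residue formula for power sums of roots. Fix a real vector $v$. Let $n_j\ge1$ be the order of $a_j(\sigma v)$ at $\sigma=0$, and suppose that $q=\min_jn_j/j<1$. Substituting $x'=\sigma v$ and $\zeta=|\sigma|^qw$, and letting $\sigma\to0^\pm$, gives the polynomials
$$p_\pm(w)=w^m+\sum_{n_j=qj}c_j(\pm1)^{n_j}w^{m-j},\qquad c_j\ne0 .$$
All their roots lie in the closed upper half-plane, and some root is nonzero. Multiplication by $e^{i\pi q}$ sends roots of $p_\pm$ to roots of $p_\mp$. But a nonzero orbit of a rotation by an angle in $(0,\pi)$ cannot stay in a closed half-plane. Thus $n_j\ge j$ for every $v$, which proves the claim.

Let $\Pi(\zeta,x')$ be the leading homogeneous term of $U(0,\cdot,\cdot)$. It contains $\zeta^m$. By Hurwitz's theorem, $\Pi(\cdot,x')$ has no roots in the lower half-plane for real $x'$. Since $\Pi(-\zeta,-x')=\pm\Pi(\zeta,x')$, all its roots are real.

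*Step 3: A simple zero nearby.* Choose a real $v$ that maximizes the number of distinct roots of $\Pi(\cdot,v)$. Near $v$, a root $r(x')$ has constant multiplicity $p$. It is a simple root of $\partial_\zeta^{p-1}\Pi$, hence real-analytic. So the leading term of $\Pi$ at $(r(v),v)$ is a multiple of $\ell^p$, where $\ell=\zeta-\nabla r(v)\cdot x'$ is a nonzero *real* linear form.

Apply (3) to $U$, and then to its limit $e^{s\Delta_0}\Pi$ at the point $(r(v),v)$. The second limit is a multiple of $e^{s\Delta_0}\ell^p$. At $x'=0$ and $s=-1$, this equals $e^{-|\ell|^2\partial_\zeta^2}\zeta^p$, where $|\ell|>0$ is the Riemannian norm. Its roots are simple.

By Hurwitz's theorem, applied twice, there are points $(t_2,x_2,z_2)$ arbitrarily close to $(t_*,x_1,z_1)$ such that $z_2$ is a simple zero of $u(t_2,x_2,\cdot)$.

*Step 4: Varying the time.* Fix a complex disc $E$ about $t_*$, a neighborhood $V$ of $x_1$ and a disc $D$ about $z_1$, such that $u\ne0$ on $E\times V\times\partial D$. Take $(t_2,x_2,z_2)\in E\times V\times D$ from Step 3.

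The zeros of $u(t,x_2,\cdot)$ in $D$ are the roots of a monic polynomial whose coefficients are holomorphic in $t\in E$. By square-free factorization over the field of meromorphic functions, its list of root multiplicities is constant outside a locally finite subset of $E$. This list contains $1$, because a simple root persists for all $t$ near $t_2$.

By Lemma A.1, $\mathcal W_t=\mathbb N$ for all real $t\ne t_*$ close to $t_*$. Since $t_*$ was arbitrary, the proof is complete. ∎

### A.2 Proof of Proposition 3.2

**(i)** By [4, Thm. 1] and [5, Thms. 5 and 6], the stated properties hold on a compact space whenever the cost is symmetric and Lipschitz and the Gibbs kernel is positive definite and universal.

The cost $\widehat C_\varepsilon$ is symmetric and smooth. Write $\mathcal H_t=c+R$, with $c=1/\operatorname{vol}\mathcal M$ and $R$ positive definite. For $n\in\mathbb N$, the binomial formula and the Schur product theorem show that $\mathcal H_t^n-c^{n-1}\mathcal H_t$ is positive definite. So every nonzero signed measure $\mu$ satisfies
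$$\iint\mathcal H_t^n\,d\mu\,d\mu\ge c^{n-1}\sum_je^{-t\lambda_j}\Big(\int e_j\,d\mu\Big)^2>0 .$$
By the Hahn–Banach theorem, $\mathcal H_t^n$ is universal.

**(ii)** Put $\vartheta=1+\eta/\tau$ and $\varphi(r)=\tau(1-e^{-r/\tau})$, with $\varphi(r)=r$ when $\tau=\infty$. Entropic duality [4, 5] states that
$$\mathrm{UOT}(P,P')-\eta P(\mathcal M)P'(\mathcal M)=\max_{f,g}\int\varphi(f)\,dP+\int\varphi(g)\,dP'-\eta\iint e^{(f\oplus g)/\eta}k\,dP\,dP' . \tag{6}$$
The maximum is attained at the continuous solution of
$$\vartheta f=-\eta\log\int k(\cdot,y)e^{g(y)/\eta}\,dP'(y),\qquad\vartheta g=-\eta\log\int k(\cdot,y)e^{f(y)/\eta}\,dP(y). \tag{7}$$
This solution is unique, up to $(f+c,g-c)$ when $\tau=\infty$. None of this requires $k$ to be positive definite. For $P=P'=Q$, we may take $f=g=f_Q$, which is smooth.

*Step 1: A negative eigenvalue.* Let $\bar Q=\varphi'(f_Q)Q$, and let $T$ be the Markov operator whose kernel is proportional to $k(x,y)e^{f_Q(y)/\eta}Q(dy)$. By (7),
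$$\langle h,Th'\rangle_{L^2(\bar Q)}=\iint h(x)h'(y)\,k(x,y)\,e^{(f_Q(x)+f_Q(y))/\eta}\,dQ(x)\,dQ(y).$$
So $T$ is compact and self-adjoint. Since $Q$ has full support and $k$ is not positive definite, this quadratic form takes a negative value.

Hence $Th=\lambda h$ for some $\lambda<0$ and some smooth $h$ with $\int h^2d\bar Q=1$ and $\int h\,d\bar Q=0$. The kernel of $T$ has a density bounded below, so $T$ strictly contracts oscillations. Thus $-1<\lambda<0$.

*Step 2: Second variation.* Let $P_s=(1+sh)Q$, and let $G(s,s')$ be the value (6) for $(P_s,P_{s'})$. At the origin, the linearization of (7) in $(f,g)$ is
$$\begin{pmatrix}\vartheta&T\\T&\vartheta\end{pmatrix}.$$
It is invertible on $C(\mathcal M)^2$ if $\tau<\infty$, and on $(C(\mathcal M)/\mathbb R)^2$ if $\tau=\infty$. By the implicit function theorem, the potentials (normalized if $\tau=\infty$) and $G$ are smooth near the origin. Since $G$ is symmetric,
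$$S^\tau_{\varepsilon,\eta}(P_s,Q)=G(s,0)-\tfrac12G(s,s)-\tfrac12G(0,0)=-\tfrac12s^2\,\partial_s\partial_{s'}G(0,0)+o(s^2).$$

By (6) and (7), $\partial_sG=\int h\,[\varphi(f)-\eta\varphi'(f)]\,dQ$. Let dots denote $\partial_{s'}$ at the origin. Since $\varphi'-\eta\varphi''=\vartheta\varphi'$, we get $\partial_s\partial_{s'}G(0,0)=\vartheta\int h\dot f\,d\bar Q$.

Differentiating (7) gives $\vartheta\dot f=-T\dot g-\eta Th$ and $\vartheta\dot g=-T\dot f$. Hence $\dot f=-\eta\vartheta\lambda h/(\vartheta^2-\lambda^2)$, up to an irrelevant constant when $\tau=\infty$. We conclude that
$$S^\tau_{\varepsilon,\eta}(P_s,Q)=\frac{\eta\,\vartheta^2\lambda}{2(\vartheta^2-\lambda^2)}\,s^2+o(s^2),$$
and the coefficient is negative. ∎

### A.3 Proof of Theorem 4.1

Write the heat kernel at angle $\theta$ as $H(\theta)=h_t(\cos\theta)$, where
$$h_t(z)=\frac1{4\pi}\sum_{\ell\ge0}(2\ell+1)e^{-t\ell(\ell+1)}P_\ell(z).$$

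**Lemma A.3.** *All zeros of $h_t$ lie in $(-\infty,-1)$, and its Taylor coefficients at $-1$ are nonnegative.*

*Proof.* We use the repulsion of real roots under backward heat flow, as in [24]. Let $L=\partial_z(1-z^2)\partial_z$. Let $p$ be a polynomial that is positive on $[-1,1]$ and whose roots are simple and lie in $(-\infty,-1)$. For $s\geq0$, the polynomial $e^{sL}p$ has the same degree and is positive on $[-1,1]$. So its roots remain real and below $-1$ until a first collision.

Suppose this collision occurs at $z_0<-1$, with multiplicity $m\ge2$. Apply (3) there with $s=-1$. The limit is a multiple of $e^{(z_0^2-1)\partial_\zeta^2}\zeta^m$, which has non-real roots. By Hurwitz's theorem, there were non-real roots before the collision, a contradiction.

By continuity, $e^{tL}p_n$ has all its roots in $(-\infty,-1]$ when $p_n=c_n(1+z)^n$. Normalize $p_n$ to be a probability density on $\mathbb S^2$. Its Legendre coefficients are bounded by, and converge to, $(2\ell+1)/4\pi$. Hence $e^{tL}p_n\to h_t$ locally uniformly in $\mathbb C$. Both claims pass to the limit, since $h_t(-1)>0$. ∎

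By the lemma, $\psi=-\varepsilon\log H$ and $k=e^{-\psi/\eta}$ are even holomorphic functions on the strip $|\operatorname{Re}\theta|<\pi$. The bound $|P_\ell(\cos\theta)|\le e^{\ell|\operatorname{Im}\theta|}$ gives $|H|\le e^{C/t}$ on compact subsets of $\mathbb C$, for $t\le1$. So $\operatorname{Re}\psi$ is locally bounded below, uniformly in $t$. By (H1) and Vitali's theorem,
$$\psi(\theta)\longrightarrow\theta^2\quad\text{locally uniformly in the strip, with all derivatives.} \tag{8}$$

**Step 1: Upper bound.** Let $a_j$ be the Fourier coefficients of $k(\theta)$. Let $P,Q$ be uniform on the even and odd vertices of a regular $2n$-gon on the equator. The average $\int k(x,\cdot)\,dP$ equals $K_+=\sum_{j\in\mathbb Z}a_{jn}$ at even vertices, and $K_-=\sum_{j\in\mathbb Z}(-1)^ja_{jn}$ at odd vertices. The potentials in (7) are therefore constant on the supports, and
$$S^\infty_{\varepsilon,\eta}(P,Q)=\eta\log\frac{K_+}{K_-}\le\frac{4\eta}{K_-}\sum_{j\ge1\text{ odd}}a_{jn},\qquad 0<K_-\le k(0). \tag{9}$$

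We first show that
$$|H(\pi+w)|\le H(\pi)e^{C|w|/t}\qquad(w\in\mathbb C,\ |w|\le5,\ t\le1). \tag{10}$$
For $|w|\le1$, we have $1+\cos(\pi+w)=2\sin^2(w/2)$ and $|\sin(w/2)|\le\sin|w|$. Lemma A.3 then gives $|H(\pi+w)|\le H(\pi+2|w|)$, and (H2) applies. For $|w|\ge1$, use $|H|\le e^{C/t}$ and (H1).

Next, apply the computation leading to (5) to two fixed antipodal points. By symmetry, the midpoint measure is uniform on their equator. Together with (10) and Vitali's theorem, this gives
$$H(\pi+tv)/H(\pi)\longrightarrow f(v)=I_0(\pi v/2)\quad\text{locally uniformly in }\mathbb C,$$
where $I_0$ is the modified Bessel function. The zeros of $f$ are simple and purely imaginary. The first one in the upper half-plane is $iv_0$, with $v_0\approx1.53$.

In $a_j=\frac1{2\pi}\int_0^{2\pi}k\,e^{ij\theta}d\theta$, substitute $\theta=\pi+tv$. Move the contour to the part $|\sigma|\le\pi/t$ of
$$V=\{\sigma+i\max(|\sigma|,1):\sigma\in\mathbb R\}.$$
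For small $t$, no zero of $H$ is crossed, by Lemma A.3 and because $v_0>1$. The two vertical sides cancel by periodicity.

Suppose $nt\to A$, where $A$ is a large constant. By (10), dominated convergence applies both to the integrals and to the sum over $j$. It gives
$$\sum_{j\ge1\text{ odd}}a_{jn}=\frac{(-1)^n}{2\pi}\,t\,k(\pi)\Big(\sum_{j\ge1\text{ odd}}J(jA)+o(1)\Big),\qquad J(A)=\int_Vf(v)^\alpha e^{iAv}\,dv .$$

To estimate $J$, raise the horizontal part of $V$ to a height $v_1$ between the first two zeros of $f$, going around the slit $[iv_0,iv_1]$. On the right and left sides of the slit, $f^\alpha=|f|^\alpha e^{\pm i\pi\alpha}$. Hence, as $A\to\infty$,
$$J(A)=-2\sin(\pi\alpha)\int_{v_0}^{v_1}|f(is)|^\alpha e^{-As}\,ds+O(e^{-Av_1}).$$
The integral is of order $A^{-\alpha-1}e^{-Av_0}$. Since $\alpha\notin\mathbb N$, $J$ has a fixed nonzero sign for large arguments.

Fix $A$ large enough that $\sum_{j\text{ odd}}J(jA)\ne0$. Choose $n\in\{\lfloor A/t\rfloor,\lfloor A/t\rfloor+1\}$ with the parity that makes the sum in (9) negative. By (H1), for some $c>0$,
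$$S^\infty_{\varepsilon,\eta}(P,Q)\le-c\,\eta\,t\,k(\pi)/k(0)=-e^{-(\pi^2+o(1))/\eta}.$$

**Step 2: The kernel is nearly positive definite.** Expand
$$k(\theta)=\sum_{n\ge1}b_n\frac{\sin n\theta}{\sin\theta},\qquad b_n=\frac1{i\pi}\int_{-\pi}^\pi k(\theta)\sin\theta\,e^{in\theta}\,d\theta\in\mathbb R .$$
The kernels $\sin n\theta/\sin\theta$ are bounded by $n$. They are positive definite on $\mathbb S^3$, hence on $\mathbb S^2$. So every signed measure $\mu$ satisfies
$$\iint k\,d\mu\,d\mu\ge-\beta\,|\mu|(\mathbb S^2)^2,\qquad\beta=\sum_{n\ge1}n\max(-b_n,0). \tag{11}$$

Fix $r\in(0,\pi)$. Call a quantity *negligible* if its modulus is at most $e^{-(r^2-o(1))/\eta}$, uniformly in $n$. We show that $\beta$ is negligible.

In the integral for $b_n$, replace $[-r,r]$ by the other three sides of a rectangle of height $y\le\min(\eta n,2\pi)$. The remaining real intervals are negligible by (H1). By (8), at $\theta=\pm r+is$ we have
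$$|ke^{in\theta}|=e^{-(r^2-s^2+\eta ns+o(1))/\eta}.$$
Since $0\le s\le\eta n$, the vertical sides are negligible too.

*The range $\eta n\le2\pi$.* The function $y\mapsto\psi'(iy)/i$ is real, vanishes at $0$, and has derivative $2+o(1)$. Choose $y=(\frac12+o(1))\eta n$ with $\psi'(iy)=i\eta n$. The top side then contributes a positive multiple of
$$\int_{-r}^re^{-E(\sigma)/\eta}\big(\cos\sigma\sinh y-i\sin\sigma\cosh y\big)\,d\sigma,\qquad E(\sigma)=\int_0^\sigma(\sigma-s)\,\psi''(s+iy)\,ds .$$
By (8), $\operatorname{Re}E=(1+o(1))\sigma^2$. Since $\psi''$ is real on the real axis and $\psi'''\to0$, we also have $\operatorname{Im}E=o(1)\,y\sigma^2$.

The first term of the integral therefore has real part $(1+o(1))\sqrt{\pi\eta}\,\sinh y$. The second has real part $O(y\eta)$. Both estimates are uniform in $n$, so the top side contributes a positive amount. Thus $\max(-b_n,0)$ is negligible.

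*The range $\eta n>2\pi$.* Integrate by parts three times on the circle before moving the contour, and take $y=\pi$. The derivatives of $k$ cost only powers of $1/\eta$, by (H2) on the real axis and by (8) on the rectangle. On the top side,
$$|ke^{in\theta}|\le e^{(\pi^2-\pi\eta n+o(1))/\eta}\le e^{-(\pi^2-o(1))/\eta}.$$
Thus $n^3b_n$ is negligible. Summing over both ranges shows that $\beta$ is negligible.

**Step 3: Lower bound.** We follow the duality argument of [4]. For probability measures $P,Q$ with symmetric potentials $f_P,f_Q$, put $\tilde P=e^{f_P/\eta}P$ and $\tilde Q=e^{f_Q/\eta}Q$. By (7),
$$\iint k\,d\tilde P\,d\tilde P=\iint k\,d\tilde Q\,d\tilde Q=1 .$$
Testing (6) with $(f_P,f_Q)$ gives
$$S^\infty_{\varepsilon,\eta}(P,Q)\ge\eta\Big(1-\iint k\,d\tilde P\,d\tilde Q\Big)=\frac\eta2\iint k\,d(\tilde P-\tilde Q)\,d(\tilde P-\tilde Q).$$

Partition $\mathbb S^2$ into $N_\delta$ cells of diameter at most $\delta$. Keeping only pairs of points in the same cell, (H1) and the Cauchy–Schwarz inequality give
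$$1=\iint k\,d\tilde P\,d\tilde P\ge N_\delta^{-1}\,e^{-(\delta^2+o(1))/\eta}\,\tilde P(\mathbb S^2)^2 .$$
The same bound holds for $\tilde Q$. By (11) and Step 2, uniformly in $P$ and $Q$,
$$S^\infty_{\varepsilon,\eta}(P,Q)\ge-e^{-(r^2-\delta^2-o(1))/\eta}.$$
Letting $r\to\pi$ and $\delta\to0$ matches the bound of Step 1. ∎
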